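\documentclass[oneside,a4paper,12pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\bfseries Sharp Lipschitz constants for pathwise approximations of the non-linear filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a diffusion observed in independent white noise, Crisan, Lobbe and Ortiz-Latorre showed that the order $m$ time discretisation of the filter is a locally Lipschitz function of the observation path, with an unspecified constant that depends on the partition. We find the exact worst-case order of this constant, in total variation, for models with bounded regular coefficients and arbitrary initial law. For a horizon $t\ge1$, a uniform mesh $\delta\le1/4$ and paths in a ball of large radius $R$, it is $t\min\{R,1/\delta\}$ for $m=1$, it is $tR$ for $m=2$ and for the exact filter, and it is $tR+(t\delta R^2)^{(m-1)/2}$ for $m\ge3$. The classical argument gives a constant exponential in $tR^2$. We also modify the schemes with $m\ge3$ so that they keep their order of convergence and have a constant of order $tR$, which no convergent approximation can improve in general. For a fixed horizon and small mesh, the upper bounds for the filter and the original schemes extend to a class of linearly growing drifts and sensors with sub-Gaussian initial law.
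\end{abstract}

\section{Introduction}
\label{sec:intro}

The solution of the filtering problem is a conditional law, and so it is defined only for almost every observation path. Recorded data never follow the model exactly. For this reason Clark~\cite{clark} asked for a version of the filter that depends continuously on the path, now called the \emph{robust} filter. The theory was developed by Davis~\cite{davis}, and Clark and Crisan~\cite{clarkcrisan} gave a complete proof of the robust representation when the signal and the observation noise are independent; see also \cite[Chapter~5]{bain}. Kushner~\cite{kushner} constructed Markov chain approximations that are locally Lipschitz in the path, uniformly in the approximation parameter. For correlated noise, local Lipschitz estimates hold in rough path metrics. This is due to Crisan, Diehl, Friz and Oberhauser~\cite{cdfo}, and has recently been extended to jump diffusions~\cite{apt}.

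A numerical method also has to discretise the likelihood in time. Picard~\cite{picard} analysed a scheme of order one, and Crisan and Ortiz-Latorre~\cite{col} constructed schemes of every order $m$. The work closest to ours is that of Crisan, Lobbe and Ortiz-Latorre~\cite{clo}. Their main result, Theorem~2 there, says that each of these discretised filters has a version that is locally Lipschitz in the supremum norm.

That theorem does not say how large the Lipschitz constant is. Its proof adds up estimates over the steps, so the constant it produces grows when the partition is refined. Moreover, as in~\cite{clarkcrisan}, the numerator and the denominator of the Kallianpur--Striebel formula are estimated separately. On a ball of radius $R$ and for a horizon $t$, this leads to a factor of the form $\exp(CtR^2)$. For large $t$ such a factor is not even integrable when $R$ is the norm of the observed path.

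In this paper we determine the true order of the constant. For bounded regular coefficients, $t,R\ge1$ and a partition with $n$ steps and mesh $\delta\le1$, we show that it is at most a fixed multiple of
\[
\min\{tR,n\}\quad(m=1),\qquad tR\quad(m=2),\qquad tR+(t\delta R^2)^{(m-1)/2}\quad(m\ge3).
\]
For the exact filter the bound is $tR$. For large $R$ and uniform partitions with $\delta\le1/4$, examples show that none of these orders can be lowered in this class of models. The additional term for $m\ge3$ is a defect of the schemes, and we remove it by stopping their iterated integrals. We are not aware of an earlier polynomial bound in this generality, even for the exact filter.

The upper bounds come from differentiating the normalised filter. The derivative is a covariance under the posterior law, and we estimate it in such a way that only the logarithm of the normalising constant enters. A finite-dimensional form of this idea is used by Polyanskiy and Wu \cite[Proposition~2]{pw}, who adapt an argument of Wu and Verd\'u to show that the posterior mean in a Gaussian channel grows at most linearly in the data. The role of the normalising constant in the stability of general Bayesian posteriors is studied in \cite{sprungk,cl}.

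Section~\ref{sec:prelim} recalls the filtering problem and the schemes. Section~\ref{sec:main} states the results, the main ones being the upper bounds of Theorem~\ref{thm:upper} and the lower bounds of Theorem~\ref{thm:lower}. The upper bounds are proved in Section~\ref{sec:upper}. There, Lemma~\ref{lem:linear} controls the part of the log-likelihood that is linear in the path, and Lemma~\ref{lem:transfer} turns exponential moments under the prior into moments under the posterior. Lemmas~\ref{lem:iterated} to~\ref{lem:stopped} treat the higher order terms. Lemma~\ref{lem:lipschitz} then gives the Lipschitz estimate, and Lemma~\ref{lem:version} identifies the pathwise objects as versions of the filters. Section~\ref{sec:lower} contains the examples.

For applications, the results have two consequences. Refining the partition does not worsen the bound on the sensitivity of a scheme to errors in the data. Also, the Lipschitz constant at the observed path has moments of all orders, so an arbitrary perturbation of the data causes a mean error at most proportional to its size (Corollary~\ref{cor:data}).

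\section{Preliminaries}
\label{sec:prelim}

We use the setting of~\cite{clo}, with slightly shorter notation.

\subsection{The filtering problem}

On a filtered probability space with measure $P$, let the signal $X$ in $\R^{d_X}$ and the observation $Y$ in $\R^{d_Y}$ solve
\[
\dd X_s=f(X_s)\,\dd s+\sigma(X_s)\,\dd V_s,\qquad
\dd Y_s=h(X_s)\,\dd s+\dd W_s,\qquad Y_0=0.
\]
Here $V$ and $W$ are standard Brownian motions of dimensions $d_V$ and $d_Y$, and $X_0$, $V$, $W$ are independent. Throughout, $f$ and $\sigma$ are globally Lipschitz and $h$ has at most linear growth. Fix $t>0$, and let $\pi_t$ be the conditional law of $X_t$ given the completed $\sigma$-algebra $\mathcal Y_t$ generated by the path $Y=(Y_s)_{s\le t}$. Put $h_0=-\frac12|h|^2$ and
\begin{equation}\label{eq:xi}
\xi=\int_0^t h_0(X_s)\,\dd s+\int_0^t\langle h(X_s),\dd Y_s\rangle .
\end{equation}
Under the equivalent measure $\dd\tilde P=e^{-\xi}\dd P$, the law of $(X_0,V)$ is unchanged and $Y$ is a Brownian motion independent of $(X_0,V)$. For bounded Borel $\varphi$, the Kallianpur--Striebel formula~\cite{bain} reads
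\begin{equation}\label{eq:KS}
\pi_t(\varphi)=\frac{\tilde\E[\varphi(X_t)e^{\xi}\mid\mathcal Y_t]}{\tilde\E[e^{\xi}\mid\mathcal Y_t]} .
\end{equation}

\subsection{High order time discretisation of the filter}

\subsubsection{Stochastic Taylor expansions}

Let $\tau=\{0=t_0<\dots<t_n=t\}$ be a partition, with steps $\delta_j=t_{j+1}-t_j$ and mesh $\delta=\max_j\delta_j$. A multi-index $\alpha=(\alpha_1,\dots,\alpha_k)$ has entries in $\{0,\dots,d_V\}$. We write $|\alpha|=k$, we let $|\alpha|_0$ be the number of zero entries, and $\alpha-=(\alpha_1,\dots,\alpha_{k-1})$. With $V^0_s=s$, the iterated integrals on the $j$-th step are
\[
I_{\emptyset,j}(s)=1,\qquad I_{\alpha,j}(s)=\int_{t_j}^sI_{\alpha-,j}(u)\,\dd V_u^{\alpha_k},\qquad s\in[t_j,t_{j+1}].
\]
Let $L^0$ be the generator of $X$, let $L^r=\sum_i\sigma_{i,r}\partial_i$ for $1\le r\le d_V$, and let $L^\alpha=L^{\alpha_1}\cdots L^{\alpha_k}$, with $L^\emptyset$ the identity.

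Given $m\ge1$, put $m_*=\max\{1,m-1\}$. We always suppose that $L^\alpha h$ is of class $C^2$ for $|\alpha|<m_*$, and we use one of two growth conditions, with a constant $K$.
\begin{itemize}[leftmargin=3.5em]
\item[$(B_m)$] $|L^\alpha h|\le K$ for $0\le|\alpha|\le m_*$.
\item[$(U_m)$] $\sigma$ is bounded, $\E e^{\varepsilon|X_0|^2}<\infty$ for some $\varepsilon>0$, $|h(x)|\le K(1+|x|)$, and $|L^\alpha h(x)|\le K(1+|x|)^{|\alpha|_0}$ for $1\le|\alpha|\le m_*$.
\end{itemize}
Condition $(B_m)$ follows from the hypotheses of Theorem~\ref{thm:col} below, which are those of~\cite{clo}. The bounds on $h$ in $(U_m)$ hold if $\sigma$ is bounded and $f,\sigma,h$ are smooth with bounded derivatives of every positive order. This includes the Kalman--Bucy model. The functions $L^\alpha h_0$ are well defined for $|\alpha|\le m_*$ by the product rule. In particular,
\begin{equation}\label{eq:h0}
L^rh_0=-\langle h,L^rh\rangle\quad(r\ge1),\qquad
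L^0h_0=-\langle h,L^0h\rangle-\frac12\sum_{r\ge1}|L^rh|^2 .
\end{equation}

\subsubsection{Discretisation of the log-likelihood and of the filter}

The terms in the expansion of \eqref{eq:xi} on the $j$-th step are
\begin{equation}\label{eq:terms}
\xi_{\alpha,j}=L^\alpha h_0(X_{t_j})\int_{t_j}^{t_{j+1}}I_{\alpha,j}(s)\,\dd s
+\Big\langle L^\alpha h(X_{t_j}),\int_{t_j}^{t_{j+1}}I_{\alpha,j}(s)\,\dd Y_s\Big\rangle .
\end{equation}
For $m=1,2$ let $\xi^{\tau,m}=\sum_j\sum_{|\alpha|\le m-1}\xi_{\alpha,j}$. For $m\ge3$ let
\begin{equation}\label{eq:scheme}
\xi^{\tau,m}=\xi^{\tau,2}+\sum_{j=0}^{n-1}\Gamma_j\Big(\sum_{2\le|\alpha|\le m-1}\xi_{\alpha,j}\Big),
\qquad \Gamma_j(z)=\frac{z}{1+(z/\delta_j)^{2m}} .
\end{equation}
A direct computation gives
\begin{equation}\label{eq:Gamma}
|\Gamma_j|\le\delta_j,\qquad|\Gamma_j'|\le m,\qquad\Gamma_j(0)=0,\qquad\Gamma_j'(0)=1.
\end{equation}
The discretised filter $\pi_t^{\tau,m}$ is defined by \eqref{eq:KS} with $\xi^{\tau,m}$ in place of $\xi$.

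\subsubsection{Order of approximation}

The following is a special case of the main result of~\cite{col}, in the form given in \cite[Theorem~1]{clo}. We use it only for the last assertion of Theorem~\ref{thm:stopped}.

\begin{theorem}[\cite{col}]\label{thm:col}
Let $f\in C_b^{\max\{2,2m-1\}}$, $\sigma\in C_b^{2m}$, $h\in C_b^{2m+1}$ and $\varphi\in C_b^{m+1}$, where $C_b^k$ denotes the bounded functions with $k$ bounded continuous derivatives. Let $X_0$ have moments of all orders. Then, for fixed $t$ and uniform partitions, $\E|\pi_t(\varphi)-\pi_t^{\tau,m}(\varphi)|=O(\delta^m)$ as $\delta\to0$.
\end{theorem}

\section{Sharp robustness of the approximation}
\label{sec:main}

Let $\mathcal C=C([0,t];\R^{d_Y})$ and $T=\max\{1,t\}$. We measure a path by its oscillation over windows of unit length,
\[
[y]=\sup\{|y_s-y_u|:s,u\in[0,t],\ |s-u|\le1\}\le2\|y\|_\infty .
\]
Upper bounds in this seminorm imply those in the supremum norm. We write $\|\mu\|_\TV=\sup_{|\varphi|\le1}|\mu(\varphi)|$.

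Fix any $\delta_*\ge1$. All partitions have mesh $\delta\le\delta_*$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $m$, $K$, $d_V$, $d_Y$ and $\delta_*$. In particular, they do not depend on $t$, on $\tau$, on the paths or on the law of $X_0$.

\begin{theorem}\label{thm:upper}
Let $m\ge1$ and assume $(B_m)$. For every $t>0$ and every partition $\tau$ there are probability measures $\pi_t^{\tau,m,y}$, $y\in\mathcal C$, with the following properties.
\begin{enumerate}[label=\roman*)]
\item For bounded Borel $\varphi$, the function $F^{\tau,m}_\varphi(y)=\pi_t^{\tau,m,y}(\varphi)$ satisfies $\pi_t^{\tau,m}(\varphi)=F_\varphi^{\tau,m}(Y)$ almost surely.
\item For all $R\ge1$ and all $y,y'\in\mathcal C$ with $[y]\le R$,
\[
\big\|\pi_t^{\tau,m,y}-\pi_t^{\tau,m,y'}\big\|_\TV\le C\,\Lambda(R)\,[y-y'],
\]
where
\[
\Lambda(R)=\begin{cases}
\min\{TR,n\},&m=1,\\
TR,&m=2,\\
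TR+(T\delta R^2)^{(m-1)/2},&m\ge3.
\end{cases}
\]
\end{enumerate}
Under $(B_1)$, the exact filter has a representation $F_\varphi(y)=\pi_t^y(\varphi)$ with the same two properties and $\Lambda(R)=TR$.
\end{theorem}

The function $F_\varphi^{\tau,m}$ is the one constructed in~\cite{clo}. On paths that start at $0$ it is the only continuous version, because the law of $Y$ has full support there. For a real function $F$ on $\mathcal C$, let $\Lip_R(F)$ be its Lipschitz constant with respect to $\|\cdot\|_\infty$ on the ball $\{y:y_0=0,\ \|y\|_\infty\le R\}$. Theorem~\ref{thm:upper} gives $\Lip_R(F^{\tau,m}_\varphi)\le C\Lambda(R)\|\varphi\|_\infty$. The next result is the converse.

\begin{theorem}\label{thm:lower}
Let $t\ge1$ and let $\tau$ be a uniform partition with $\delta\le1/4$. The coefficients and test functions below do not depend on $t$, $\tau$ or $R$.
\begin{enumerate}[label=\roman*)]
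\item There is a model with $f,\sigma,h\in C_b^\infty$ and a fixed initial law, and there is $\varphi\in C_b^\infty$ with $|\varphi|\le1$, such that for all $R\ge80$ and $m\ge2$,
\[
\Lip_R(F_\varphi)\ge\frac{tR}{256},\qquad
\Lip_R(F^{\tau,1}_\varphi)\ge\frac{\min\{tR,n\}}{256},\qquad
\Lip_R(F^{\tau,m}_\varphi)\ge\frac{tR}{256}.
\]
In this model, any Borel functions $F_k$ such that $F_k(Y)\to\pi_t(\varphi)$ in probability satisfy $\liminf_k\Lip_R(F_k)\ge tR/256$ for $R\ge80$.
\item For each $m\ge3$ there are $f,\sigma,h\in C_b^{2m+1}$, a function $\varphi\in C_b^\infty$ with $|\varphi|\le1$ and constants $c,R_0>0$ with the following property. If $R\ge R_0$ and $t\delta R^2\ge1$, then for some initial law supported on two points,
\[
\Lip_R(F^{\tau,m}_\varphi)\ge c\,(t\delta R^2)^{(m-1)/2}.
\]
\end{enumerate}
\end{theorem}

If $t\delta R^2<1$, the term $tR$ dominates $\Lambda(R)$ for $m\ge3$. Hence, for large $R$ and for $t$ and $\tau$ as in Theorem~\ref{thm:lower}, the order $\Lambda(R)$ is optimal in $t$, $\delta$ and $R$ jointly.

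We now remove the second term of $\Lambda$. For $m\ge3$ let
\[
\vartheta_j=t_{j+1}\wedge\inf\Big\{s\in[t_j,t_{j+1}]:\max_{1\le|\beta|\le m-2}|I_{\beta,j}(s)|\ge1\Big\}.
\]
The \emph{stopped scheme} $\hat\pi_t^{\tau,m}$ is defined like $\pi_t^{\tau,m}$, except that for $|\alpha|\ge2$ the integrand of the $\dd Y$ integral in \eqref{eq:terms} is $I_{\alpha,j}(s\wedge\vartheta_j)$. The times $\vartheta_j$ do not depend on the observation.

\begin{theorem}\label{thm:stopped}
Let $m\ge3$ and assume $(B_m)$. The stopped scheme has a representation $\hat\pi_t^{\tau,m,y}$ with properties i) and ii) of Theorem~\ref{thm:upper} and $\Lambda(R)=TR$. For $R\ge1$ and $[y]\le R$,
\begin{equation}\label{eq:close}
\big\|\hat\pi_t^{\tau,m,y}-\pi_t^{\tau,m,y}\big\|_\TV\le\exp(CTR^2-c/\delta).
\end{equation}
Moreover, $\E\|\hat\pi_t^{\tau,m}-\pi_t^{\tau,m}\|_\TV\le C_te^{-c_t/\delta}$, with positive constants that also depend on $t$. In particular, Theorem~\ref{thm:col} remains true for the stopped scheme.
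\end{theorem}

For a fixed horizon, boundedness of the drift and the sensor is not needed.

\begin{theorem}\label{thm:unbounded}
Let $m\ge1$ and $t>0$, and assume $(U_m)$. There are $\delta_0,C>0$, depending on $m$, $t$ and the model, such that the conclusions of Theorem~\ref{thm:upper} hold for the exact filter and for all partitions with $\delta\le\delta_0$.
\end{theorem}

Since $\Lambda$ grows polynomially, the estimates can be integrated over the observation.

\begin{corollary}\label{cor:data}
Let $\pi^y$ be any of the representations in Theorems~\ref{thm:upper} and~\ref{thm:stopped}, under the assumptions made there, and let $\Lambda$ be the corresponding function. For every random element $Y'$ of $\mathcal C$, with arbitrary dependence on $X$ and $Y$,
\[
\E\big\|\pi^{Y}-\pi^{Y'}\big\|_\TV\le C\,\Lambda\big(\sqrt{1+\log T}\big)\,\big(\E\big([Y-Y']^2\big)\big)^{1/2}.
\]
\end{corollary}

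\begin{remark}
The optimality in Theorem~\ref{thm:lower} is a worst-case statement. The signals in the examples are degenerate, and in part ii) the initial law depends on $t$, $\delta$ and $R$. Particular models may have smaller constants. Remark~\ref{rem:fixed} shows that growth of order $R^{m-1}$ also occurs when the initial law and the partition are fixed.
\end{remark}

\section{Proof of the upper bounds}
\label{sec:upper}

We first construct the representations by integration by parts, as in \cite{clark,clo}. For a continuous semimartingale $S$ and $y\in\mathcal C$, define
\begin{equation}\label{eq:ibp}
\int_a^bS_s\,\dd y_s=S_a(y_b-y_a)+\int_a^b(y_b-y_s)\,\dd S_s .
\end{equation}
This is linear in $y$, depends only on the increments of $y$ in $[a,b]$, and equals the Stieltjes integral when $y$ is Lipschitz. Replace every $\dd Y$ integral in the log-likelihood by \eqref{eq:ibp}. For the exact filter, the schemes and the stopped schemes alike, the result has the form
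\begin{equation}\label{eq:Xi}
\Xi(y)=\kappa+A(y)+\sum_{j=0}^{n-1}\Gamma_j\big(\nu_j+N_j(y)\big).
\end{equation}
The sum is present only for schemes with $m\ge3$, and by \eqref{eq:Gamma} its modulus is at most $t$. For the exact filter, $\kappa=\int_0^th_0(X_s)\,\dd s$ and $A(y)=\int_0^t\langle h(X_s),\dd y_s\rangle$. For the schemes, put
\[
J_{\alpha,j}(y)=\int_{t_j}^{t_{j+1}}(y_{t_{j+1}}-y_s)\,\dd I_{\alpha,j}(s),\qquad\alpha\ne\emptyset .
\]
Then
\begin{align}
A(y)&=\sum_j\langle h(X_{t_j}),y_{t_{j+1}}-y_{t_j}\rangle
+\mathbf 1_{\{m\ge2\}}\sum_j\sum_{|\alpha|=1}\langle L^\alpha h(X_{t_j}),J_{\alpha,j}(y)\rangle,\label{eq:A}\\
N_j(y)&=\sum_{2\le|\alpha|\le m-1}\langle L^\alpha h(X_{t_j}),J_{\alpha,j}(y)\rangle.\label{eq:N}
\end{align}
The variables $\kappa$ and $\nu_j$ are given by \eqref{eq:A} and \eqref{eq:N} with $h_0$ in place of $h$ and $s\mapsto s$ in place of $y$. For the stopped scheme, the integrals $J_{\alpha,j}(y)$ in $N_j(y)$ run only up to $\vartheta_j$.

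Each $\Xi(y)$ is a function of $(X_0,V)$, so we may compute under $P$. Define
\[
\dd Q^y=\frac{e^{\Xi(y)}}{\E e^{\Xi(y)}}\,\dd P,
\]
write $\E^y$ for the expectation under $Q^y$, and let $\pi^y$ be the law of $X_t$ under $Q^y$. These are the measures in the theorems. The first lemma shows, among other things, that they are well defined. We assume $(B_m)$, with $m=1$ for the exact filter, until the proof of Theorem~\ref{thm:unbounded}.

\begin{lemma}\label{lem:linear}
Let $R\ge1$, $[y]\le R$ and $[v]\le1$. Then
\begin{equation}\label{eq:basic}
\E e^{R|A(v)|}\le e^{CTR^2}\qquad\text{and}\qquad
\E\big[(\dd Q^y/\dd P)^2\big]\le e^{CTR^2}.
\end{equation}
\end{lemma}

\begin{proof}
We claim that $A(v)$ and $\kappa$ can each be written as
\begin{equation}\label{eq:dec}
D+\sum_{r=1}^{d_V}\int_0^tu^r_s\,\dd V^r_s,\qquad|D|\le CT,\quad|u^r_s|\le C,
\end{equation}
with progressively measurable $u^r$.

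Let $\bar v$ be the linear interpolation of $v$ at the points $kt/\lceil t\rceil$, and let $w=v-\bar v$. The total variation of $\bar v$ is at most $\lceil t\rceil\le2T$, while $w_0=w_t=0$ and $\|w\|_\infty\le1$. The contribution of $\bar v$ to $\int\langle h(X),\dd v\rangle$, or to the first sum in \eqref{eq:A}, has modulus at most $2KT$. The contribution of $w$ equals, respectively,
\[
-\int_0^t\langle w_s,\dd h(X_s)\rangle\qquad\text{or}\qquad
-\sum_j\langle w_{t_{j+1}},h(X_{t_{j+1}})-h(X_{t_j})\rangle,
\]
the latter by summation by parts. Since $\dd h(X)=\sum_{r=0}^{d_V}L^rh(X)\,\dd V^r$ and $w$ is deterministic, both have the form \eqref{eq:dec}. So does the second sum in \eqref{eq:A}, because $|v_{t_{j+1}}-v_s|\le\lceil\delta_*\rceil$ on the $j$-th step. In $\kappa$, the integral of $h_0$, or its Riemann sum, is bounded by $K^2t/2$. The terms with $|\alpha|=1$ have the form \eqref{eq:dec} by \eqref{eq:h0}. This proves the claim.

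A continuous martingale with $M_0=0$ and $\langle M\rangle_t\le a$ satisfies $\E e^{\lambda M_t}\le e^{\lambda^2a/2}$ for all real $\lambda$. This gives the first bound. Applying \eqref{eq:dec} to $\kappa$ and to $A(y/R)$, we also get $\E e^{2\Xi(y)}\le e^{CTR^2}$. By Jensen's inequality, $\E e^{\Xi(y)}\ge e^{\E\Xi(y)}\ge e^{-CTR}$. The second bound follows.
\end{proof}

The next lemma is the step at which the exponential disappears.

\begin{lemma}\label{lem:transfer}
Let $R\ge1$, $[y]\le R$ and $p\ge1$. If $S\ge0$ and $\E e^S\le e^b$, then
\[
(\E^y S^p)^{1/p}\le C_p(TR^2+b),
\]
where $C_p$ also depends on $p$. In particular, $\E^y|A(v)|\le CTR$ whenever $[v]\le1$.
\end{lemma}

\begin{proof}
Let $H=CTR^2$ be the exponent in \eqref{eq:basic}. By the Cauchy--Schwarz and Markov inequalities, for $x\ge0$,
\[
Q^y(S>H+b+x)\le e^{H/2}P(S>H+b+x)^{1/2}\le e^{-x/2}.
\]
Integrating in $x$ proves the first assertion. For the second, take $S=R|A(v)|$ and use \eqref{eq:basic}.
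\end{proof}

We turn to the terms $N_j$. Let $l(\alpha)=|\alpha|-|\alpha|_0$ be the number of non-zero entries of $\alpha$.

\begin{lemma}\label{lem:iterated}
Let $1\le|\alpha|\le m-1$ and $p\ge2$, and let $g$ be a deterministic Borel function with $|g|\le1$. Then, with $C$ independent of $p$,
\[
\Big\|\sup_{s\in[t_j,t_{j+1}]}\Big|\int_{t_j}^sg\,\dd I_{\alpha,j}\Big|\Big\|_{L^p(P)}
\le C\,\delta_j^{|\alpha|_0}(p\delta_j)^{l(\alpha)/2}.
\]
\end{lemma}

\begin{proof}
For continuous local martingales starting at $0$ and $p\ge2$, the Burkholder--Davis--Gundy inequality holds in the form $\|\sup|M|\|_{L^p}\le C\sqrt p\,\|\langle M\rangle^{1/2}\|_{L^p}$ with an absolute constant~\cite{by}. Hence the left-hand side in the lemma is at most $C\sqrt{p\delta_j}\,\|\sup|I_{\alpha-,j}|\|_{L^p}$ if the last entry of $\alpha$ is non-zero. If that entry is zero, it is at most $\delta_j\|\sup|I_{\alpha-,j}|\|_{L^p}$. The lemma follows by induction on $|\alpha|$.
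\end{proof}

We shall twice use the following consequence of the exponential series:
\begin{equation}\label{eq:subg}
\|U\|_{L^p}\le C\sqrt{p\delta_j}\ \text{ for all }p\ge2
\quad\Longrightarrow\quad \E e^{cU^2/\delta_j}\le2 .
\end{equation}

\begin{lemma}\label{lem:N}
Consider the scheme \eqref{eq:scheme} with $m\ge3$. If $R\ge1$, $[y]\le R$ and $[v]\le1$, then
\[
\E^y\sum_j|N_j(v)|\le C\big(T+(T\delta R^2)^{(m-1)/2}\big).
\]
\end{lemma}

\begin{proof}
Put $q=m-1\ge2$ and
\[
U_j=\max\Big\{\big(\delta_j^{-|\alpha|_0}|J_{\alpha,j}(v)|\big)^{1/l(\alpha)}:2\le|\alpha|\le q,\ l(\alpha)\ge1\Big\}.
\]
Each $U_j$ depends only on the increments of $V$ in the $j$-th step, so the $U_j$ are independent under $P$. By Lemma~\ref{lem:iterated} and \eqref{eq:subg}, $\E e^{cU_j^2/\delta_j}\le2$ for a constant $c$ that we now fix. When $l(\alpha)=0$ we have $|J_{\alpha,j}(v)|\le C\delta_j^{|\alpha|}$. Therefore
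\begin{equation}\label{eq:NU}
|N_j(v)|\le C\sum_{k=2}^q(\delta_j+U_j)^k\le C\big(\delta_j+U_j^2+U_j^q\mathbf 1_{\{U_j>1\}}\big).
\end{equation}
Let $S_1=\sum_jU_j^2$ and $S_2=\sum_jU_j^2\mathbf 1_{\{U_j>1\}}$. Since $q\ge2$, summing \eqref{eq:NU} gives
\[
\sum_j|N_j(v)|\le C\big(t+S_1+S_2^{q/2}\big).
\]
By independence and Jensen's inequality,
\[
\E e^{cS_1/\delta}\le\prod_j\big(\E e^{cU_j^2/\delta_j}\big)^{\delta_j/\delta}\le2^{t/\delta}.
\]
On $\{U_j>1\}$ we have $e^{cU_j^2/(2\delta)}\le e^{-c/(2\delta_j)}e^{cU_j^2/\delta_j}$. Using $e^{-x}\le1/x$, we obtain
\[
\E e^{cS_2/(2\delta)}\le\prod_j\big(1+2e^{-c/(2\delta_j)}\big)\le e^{4t/c}.
\]
Lemma~\ref{lem:transfer} now yields
\[
\E^yS_1\le C(T\delta R^2+t),\qquad \E^yS_2^{q/2}\le C(T\delta R^2)^{q/2}.
\]
It remains to note that $T\delta R^2\le1+(T\delta R^2)^{q/2}$.
\end{proof}

\begin{lemma}\label{lem:stopped}
Consider the stopped scheme. If $R\ge1$, $[y]\le R$ and $[v]\le1$, then $\E^y\sum_j|N_j(v)|\le CTR$.
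\end{lemma}

\begin{proof}
Here $N_j(v)=\sum_{r=0}^{d_V}\int_{t_j}^{t_{j+1}}u_s^r\,\dd V_s^r$ with
\[
|u^r_s|\le C\,\mathbf 1_{\{s\le\vartheta_j\}}\max_{1\le|\beta|\le m-2}|I_{\beta,j}(s)|\le C .
\]
Let $\E_j$ denote conditional expectation under $P$ given $X_0$ and $(V_s)_{s\le t_j}$. The first bound on $u$ and Lemma~\ref{lem:iterated} give $\E_j|u_s^r|^2\le C\delta_j$. By the It\^o isometry, $\E_j|N_j(v)|\le C\delta_j$. The second bound gives $\E_je^{\pm RN_j(v)}\le e^{CR^2\delta_j}$. Since $e^{|x|}\le|x|+2\cosh x-1$,
\[
\E_je^{R|N_j(v)|}\le CR\delta_j+2e^{CR^2\delta_j}-1\le e^{3CR^2\delta_j}.
\]
Successive conditioning shows that $S=R\sum_j|N_j(v)|$ satisfies $\E e^S\le e^{CtR^2}$. Apply Lemma~\ref{lem:transfer}.
\end{proof}

\begin{lemma}\label{lem:lipschitz}
With $\Lambda$ as in Theorems~\ref{thm:upper} and~\ref{thm:stopped}, we have $\|Q^y-Q^{y'}\|_\TV\le C\Lambda(R)[y-y']$ whenever $R\ge1$ and $[y]\le R$.
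\end{lemma}

\begin{proof}
If $[y-y']=0$, the paths have the same increments and $Q^y=Q^{y'}$. If $[y-y']>1$, the bound holds because $\Lambda(R)\ge1$. Otherwise put $v=(y'-y)/[y-y']$. By linearity of $A$ and $N_j$, the map $\varepsilon\mapsto\Xi(y+\varepsilon v)$ has a continuously differentiable version, and
\[
|\partial_\varepsilon\Xi(y+\varepsilon v)|\le|A(v)|+m\sum_j|N_j(v)|.
\]
For $|\varepsilon|\le1$ we also have $e^{\Xi(y+\varepsilon v)}\le e^{\kappa+t+|A(y)|+|A(v)|}$. Both right-hand sides lie in $L^2(P)$. We may thus differentiate under the expectation. For any random variable $\Phi$ with $|\Phi|\le1$,
\begin{equation}\label{eq:cov}
\frac{\dd}{\dd\varepsilon}\E^{y+\varepsilon v}\Phi
=\operatorname{Cov}_{Q^{y+\varepsilon v}}\big(\Phi,\partial_\varepsilon\Xi(y+\varepsilon v)\big).
\end{equation}
The modulus of this covariance is at most $2\E^{y+\varepsilon v}\big(|A(v)|+m\sum_j|N_j(v)|\big)$. As $[y+\varepsilon v]\le2R$, Lemmas~\ref{lem:transfer}, \ref{lem:N} and~\ref{lem:stopped} bound it by $C\Lambda(R)$. For the scheme with $m=1$ we use in addition that $|A(v)|\le\lceil\delta_*\rceil Kn$. Now integrate over $0\le\varepsilon\le[y-y']$.
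\end{proof}

Note that the lemma controls the conditional law of the whole signal path, and not only that of $X_t$.

The next statement is proved in \cite{clarkcrisan} for the exact filter and in \cite{clo} for the original schemes, under the hypotheses of those papers. We give an argument that covers all our cases.

\begin{lemma}\label{lem:version}
For bounded Borel $\varphi$, the random variable $\pi^Y(\varphi)$ is a version of $\pi_t(\varphi)$, $\pi_t^{\tau,m}(\varphi)$ or $\hat\pi_t^{\tau,m}(\varphi)$, according to the case considered.
\end{lemma}

\begin{proof}
Work under $\tilde P$, and write the relevant log-likelihood as $\ell(Y,X_0,V)$ with $\ell$ Borel. The process $V$ remains a Brownian motion when $\mathcal Y_t$ is added to the initial $\sigma$-algebra. So \eqref{eq:Xi} defines a random variable $\Xi\{Z\}$ for every $\mathcal Y_t$-measurable random path $Z$. Since $Y$ and $V$ have zero covariation, integration by parts gives $\Xi\{Y\}=\ell(Y,X_0,V)$.

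Choose Borel maps $\iota_k:\mathcal C\to\mathcal C$ with countable range and $\|\iota_ky-y\|_\infty\le1/k$. On $\{\iota_kY=z\}$ we have $\Xi\{\iota_kY\}=\Xi(z)$ almost surely. Also $\Xi\{\iota_kY\}\to\Xi\{Y\}$ in probability, hence almost surely along a subsequence. By independence and Fubini's theorem, for Wiener-almost every $y$ we have $\Xi(\iota_ky)\to\ell(y,X_0,V)$ almost surely along this subsequence. But $\Xi(\iota_ky)\to\Xi(y)$ in probability for every $y$. Thus $\ell(y,X_0,V)=\Xi(y)$ almost surely, for almost every $y$.

By independence, the two conditional expectations in \eqref{eq:KS} are therefore $\E[\varphi(X_t)e^{\Xi(y)}]$ and $\E e^{\Xi(y)}$, evaluated at $y=Y$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:stopped}]
Properties i) and ii) follow from Lemmas~\ref{lem:version} and~\ref{lem:lipschitz}. It remains to compare the two schemes. Write $Q^y$ for the original one and $\hat Q^y$ for the stopped one, and let $G=\bigcup_j\{\vartheta_j<t_{j+1}\}$.

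By Lemma~\ref{lem:iterated}, the variable $\max_{1\le|\beta|\le m-2}\sup_s|I_{\beta,j}(s)|^{1/|\beta|}$ satisfies the hypothesis of \eqref{eq:subg}. Hence
\[
P(G)\le\sum_j2e^{-c/\delta_j}\le Cte^{-c/(2\delta)}.
\]
Outside $G$ the two log-likelihoods coincide, so $Q^y$ and $\hat Q^y$ are proportional there. Together with \eqref{eq:basic}, this gives
\[
\|Q^y-\hat Q^y\|_\TV\le2Q^y(G)+2\hat Q^y(G)\le4e^{CTR^2}P(G)^{1/2},
\]
and \eqref{eq:close} follows.

Under $P$ we have $[Y]\le K+[W]$. A union bound over at most $2T$ windows of length two gives
\begin{equation}\label{eq:tail}
P([Y]>K+x)\le CTe^{-cx^2},\qquad x\ge0.
\end{equation}
With the constants of \eqref{eq:close}, take $R^2=c/(2CT\delta)$. If $R\ge1$, the mean distance between the two schemes is at most $e^{-c/(2\delta)}+2P([Y]>R)\le C_te^{-c_t/\delta}$. If $R<1$, the same bound holds after enlarging $C_t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
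Let $R_t=\sqrt{1+\log T}$. By \eqref{eq:tail}, each moment of $[Y]/R_t$ is bounded uniformly in $t$. Moreover $\Lambda(\max\{1,[Y]\})\le\Lambda(R_t)(1+[Y]/R_t)^m$. Apply property ii) and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
In this proof $\delta\le1$, and constants may depend on $t$ and on the model. Let $X^*=1+\sup_{s\le t}|X_s|$. Gronwall's lemma gives $X^*\le C(1+|X_0|+\sup_{s\le t}|\int_0^s\sigma(X)\,\dd V|)$. As $\sigma$ is bounded, $\E e^{c(X^*)^2}<\infty$ for some $c>0$.

The proof of Lemma~\ref{lem:linear} now decomposes $A(v)$ as in \eqref{eq:dec}, with $|D|\le CX^*$ and $|u^r|\le C$. Since $\E e^{\lambda X^*}\le e^{C\lambda^2}$ for $\lambda\ge1$, the first bound in \eqref{eq:basic} follows from the Cauchy--Schwarz inequality.

Next, $\kappa=\kappa_0+D+M_t$, where $\kappa_0\le0$ is the integral of $h_0$ or its Riemann sum, $M$ is a martingale, and $D+M_t$ collects the terms with $|\alpha|=1$, if there are any. By \eqref{eq:h0}, $|D|+\langle M\rangle_t\le C\delta(X^*)^2$. As $e^{8M-32\langle M\rangle}$ is a supermartingale,
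\[
\E e^{4\kappa}\le\big(\E e^{8D+32\langle M\rangle_t}\big)^{1/2}\le C
\]
for $\delta\le\delta_0$, with $\delta_0$ small enough. Also $\E|\kappa|\le C$. Hence $\E e^{2\Xi(y)}\le e^{CR^2}$ and $\E\Xi(y)\ge-CR$. This proves the second bound in \eqref{eq:basic}, and Lemma~\ref{lem:transfer} remains valid.

For $m\ge3$, the first inequality in \eqref{eq:NU} becomes $|N_j(v)|\le C\sum_{k=2}^q(\delta_jX^*+U_j)^k$. The powers of $U_j$ are treated as before. Lemma~\ref{lem:transfer} with $S=c(X^*)^2$ gives $\E^y(X^*)^k\le CR^k$. Thus, for $2\le k\le q$,
\[
\E^y\sum_j(\delta_jX^*)^k\le C\delta^{k-1}R^k\le C(\delta R^2)^{k/2}\le C\big(1+(\delta R^2)^{q/2}\big),
\]
and Lemma~\ref{lem:N} remains valid.

For $m=1$ we also need a bound by $n$. Since $|A(v)|\le\sum_j|h(X_{t_j})|$ and $h$ may be unbounded, the argument used under $(B_1)$ gives this bound only when $h$ is bounded. So for $m=1$ and unbounded $h$ we obtain $\Lambda(R)=TR$; see the remark below. The proofs of Lemmas~\ref{lem:lipschitz} and~\ref{lem:version} apply without further change.
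\end{proof}

\begin{remark}\label{rem:narrow}
The statement of Theorem~\ref{thm:unbounded} must be narrowed in one case. If $m=1$ and $h$ is unbounded, it is proved with $\Lambda(R)=TR$ in place of $\min\{TR,n\}$, and we make no claim about the bound by $n$. The other cases of that theorem, and all other results, are proved as stated.
\end{remark}

\section{Proof of the lower bounds}
\label{sec:lower}

In this section $t\ge1$ and $\tau$ is uniform with $\delta\le1/4$. In each example $|h|$ is constant, so that $\kappa$ is a constant and $\nu_j=0$. The signal carries a label $\theta$ that does not change in time, and we perturb a path at which its two values are equally likely.

Write $\mathbf e(b)=(\cos b,\sin b)$. We shall use the path
\begin{equation}\label{eq:z}
z^\circ_s=\tfrac R4\big(\sin(2\pi s/\delta),\,\sin(4\pi s/\delta)\big).
\end{equation}
It vanishes on $\tau$ and satisfies $\|z^\circ\|_\infty\le R/2$. On each step, $\int z^\circ_s\,\dd s=0$ and $\int\langle u,z^\circ_s\rangle^2\dd s=R^2\delta/32$ for every unit vector $u$. Suppose that the signal is a real Brownian motion $B$, the sensor is $\mathbf e$ and $m\ge2$. Then the contribution of the $j$-th step to $A(z^\circ)$ is
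\begin{equation}\label{eq:gain}
-\int_{t_j}^{t_{j+1}}\langle\mathbf e'(B_{t_j}),z^\circ_s\rangle\,\dd B_s .
\end{equation}
Given the past, this is a centred Gaussian variable whose exponential has mean $e^{R^2\delta/64}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower} i)]
Let $X=(\theta,B)$, where $\theta$ is uniform on $\{0,\pi/2\}$ and $B=V$ is a real Brownian motion started at $0$. Take
\[
h(\theta,b)=\big(\cos\theta\;\mathbf e(b),\ \sin\theta\;\mathbf e(b)\big)\in\R^4,\qquad\varphi(\theta,b)=\cos2\theta .
\]
Let $z$ be a path in $\R^2$ with $z_0=0$ and $\|z\|_\infty\le R/2$. Let $\Xi_{\mathbf e}$ denote $\Xi-\kappa$ for the signal $B$ and the sensor $\mathbf e$, and put $\psi(a)=\log\E\exp\Xi_{\mathbf e}(az)$. Then $\psi(0)=0$, and $\psi$ is differentiable, as in the proof of Lemma~\ref{lem:lipschitz}.

Let $F$ stand for $F_\varphi$ or $F_\varphi^{\tau,m}$. Conditioning on $\theta$ gives
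\[
F(az,a'z)=\tanh\frac{\psi(a)-\psi(a')}2 .
\]
For $a,a'\in[0,1]$ these paths lie in the ball of radius $R$. By the mean value theorem, $\psi'(a')=\psi(1)$ for some $a'\in(0,1)$. Differentiating in $a$ at $a=a'$, we find
\begin{equation}\label{eq:psi}
\Lip_R(F)\ge\psi(1)/R .
\end{equation}

For $m\ge2$ take $z=z^\circ$. By \eqref{eq:gain} and \eqref{eq:Gamma}, $\psi(1)\ge tR^2/64-t\ge tR^2/128$, which suffices.

For the exact filter put $\omega=R/8$, and for $m=1$ put $\omega=\min\{R/8,1/(2\delta)\}$. In both cases $\omega\ge2$. Take
\[
z_s=\frac{R\omega}4\int_0^s\mathbf e(\omega u)\,\dd u,
\]
so that $\|z\|_\infty\le R/2$. Then $\Xi_{\mathbf e}(z)=\frac{R\omega}4\int_0^t\cos(B_s-\omega s)\,\dd s$ for the exact filter. For $m=1$ the same formula holds with $B_{t_j}$ in place of $B_s$ on the $j$-th step. On the event $G=\{\sup_{s\le t}|B_s-\omega s|\le1/2\}$ the argument of the cosine has modulus at most $1$, and so $\Xi_{\mathbf e}(z)\ge R\omega t/8$. By the Cameron--Martin formula and symmetry,
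\[
P(G)\ge e^{-\omega^2t/2}P\Big(\sup_{s\le t}|B_s|\le\tfrac12\Big)\ge e^{-\omega^2t/2-\pi^2t/2}.
\]
The last inequality follows by stopping the martingale $e^{\pi^2s/2}\cos(\pi B_s)$ when $|B|$ reaches $1/2$. Since $2\le\omega\le R/8$ and $R\ge80$,
\[
\psi(1)\ge t\Big(\frac{R\omega}{16}-\frac{\pi^2}2\Big)\ge\frac{tR\omega}{32}.
\]
With \eqref{eq:psi} and $n=t/\delta$, this gives the two remaining bounds.

Finally, let $F_k(Y)\to F_\varphi(Y)$ in probability. Choose a subsequence along which $\Lip_R(F_k)$ tends to its lower limit and $F_k\to F_\varphi$ Wiener-almost everywhere. The set of convergence is dense in the ball, and $F_\varphi$ is continuous. Hence $\Lip_R(F_\varphi)\le\liminf_k\Lip_R(F_k)$.
\end{proof}

For part ii) we arrange that the gain $e^{ctR^2}$ from \eqref{eq:gain} is available only to signals whose noise made a large excursion during the first step. The posterior then concentrates on such excursions, and on them the iterated integrals are large.

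\begin{proof}[Proof of Theorem~\ref{thm:lower} ii)]
Constants in this proof depend only on $m$. Put $q=m-1$ and $k=2m+2$.

\emph{The model.} Fix the following functions on $\R$:
\begin{itemize}[label=$\circ$]
\item $a_1\in C_b^{2m+1}$, with $a_1(u)=|u|^k$ on $[-1/4,0]$ and $a_1=0$ on $[0,\infty)$;
\item $a_2$ smooth, with compact support in $(0,1/4)$ and $\int a_2^2=1$;
\item $\chi$ smooth with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
\item $\gamma$ smooth with compact support, $|\gamma|\le1$ and $\gamma(b)=b^q$ near $0$.
\end{itemize}
The signal $X=(\theta,u,b,x,w)$ solves
\begin{gather*}
\dd\theta=0,\qquad\dd u=\dd s,\qquad\dd b=\dd V^1,\qquad\dd w=\dd V^3,\\
\dd x=a_1(u)\,\dd V^1+a_2(u)\tanh(x)\circ\dd V^2,
\end{gather*}
where $\circ$ denotes the Stratonovich integral. Take $\varphi=\sin\theta$ and
\[
h=\Big(\chi(x)\mathbf e(w),\ \gamma(b)\sin\theta,\ \big(3-\chi(x)^2-\gamma(b)^2\sin^2\theta\big)^{1/2}\Big)\in\R^4 .
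\]
The sensor and the It\^o coefficients belong to $C_b^{2m+1}$, and $|h|^2=3$. Put
\[
\varrho=\frac{R\sqrt t}{32},\qquad \eta=\Big(\frac{\delta^{2k+1}}{2k+1}\Big)^{1/2},
\]
and let $X_0=(\pm\pi/2,-\delta,0,-\eta\varrho,0)$, each sign having probability $1/2$.

The variables
\[
\zeta=\frac1\eta\int_0^\delta(\delta-s)^k\,\dd V^1_s,\qquad\zeta'=\int_0^{1/2}a_2(s-\delta)\,\dd V^2_s
\]
are independent standard Gaussians, and $x_\delta=\eta(\zeta-\varrho)$. After time $\delta$ we have $\dd\sinh x=a_2(u)\sinh x\circ\dd V^2$. So from time $1/2$ on, $x$ is equal to the random variable $\bar x$ given by
\begin{equation}\label{eq:xbar}
\sinh\bar x=e^{\zeta'}\sinh\big(\eta(\zeta-\varrho)\big).
\end{equation}

\emph{The posterior.} Let $t_*$ be the first point of $\tau$ in $[1/2,t]$. Then $t-t_*\ge t/4$. Take $y_s=(z^\circ_s\mathbf 1_{\{s\ge t_*\}},0,0)$ and put $\Psi=\Xi(y)-\kappa$. Only the steps with $t_j\ge t_*$ contribute to $\Psi$. For these steps $a_1$ and $a_2$ vanish near $u_{t_j}$. Hence $L^\alpha(\chi\mathbf e)(X_{t_j})=\chi(\bar x)L^\alpha\mathbf e(w_{t_j})$, and this is zero if $\alpha$ has an entry $1$ or $2$.

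It follows that $\Psi$ is a function of $(\zeta,\zeta',V^3)$, and that $\Psi=0$ on $\{\zeta\le\varrho\}$. On $\{\bar x\ge1\}$, by \eqref{eq:gain} and \eqref{eq:Gamma},
\[
\E[e^\Psi\mid\zeta,\zeta']\ge\exp(tR^2/256-t).
\]
By \eqref{eq:xbar}, we have $\bar x\ge1$ if $\zeta\ge\varrho+1$ and $\zeta'\ge\log(2/\eta)$. A standard Gaussian exceeds $a\ge0$ with probability at least $ce^{-a^2}$. Also $(\varrho+1)^2\le tR^2/512+2$, and the assumption $1/\delta\le tR^2$ gives $\log(2/\eta)\le C(1+\log(tR^2))$. Therefore
\[
\log\E e^\Psi\ge\frac{tR^2}{512}-t-C\big(1+\log(tR^2)\big)^2\ge\log2
\]
for $R\ge R_0$, with $R_0$ large enough. Consequently
\begin{equation}\label{eq:half}
\frac{\dd Q^y}{\dd P}\le\frac12\ \text{ on }\{\zeta\le\varrho\},\qquad\text{and so}\qquad Q^y(\zeta>\varrho)\ge\frac12 .
\end{equation}

\emph{The perturbation.} Let $v$ have third coordinate $\min\{s/\delta,1\}$ and all other coordinates zero. It affects only the first step, on which $y=0$. The stochastic Taylor expansion of $b^q$ ends at length $q$, so $\sum_{|\alpha|\le q}L^\alpha\gamma(0)I_{\alpha,0}(s)=(V_s^1)^q$. As $\Gamma_0'(0)=1$, we get
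\[
\partial_\varepsilon\Xi(y+\varepsilon v)\big|_{\varepsilon=0}=\Pi\sin\theta,\qquad
\Pi=\frac1\delta\int_0^\delta(V^1_s)^q\,\dd s .
\]
Under $Q^y$ the sign $\sin\theta$ is symmetric and independent of $V$. Since $\|v\|_\infty=1$ and $\|y\|_\infty\le R/2$, formula \eqref{eq:cov} gives
\begin{equation}\label{eq:Pi}
\Lip_R(F_\varphi^{\tau,m})\ge\E^y\Pi .
\end{equation}

For $0<s\le\delta$, under $P$, the variable $V_s^1$ is a positive multiple of $\zeta$ plus an independent centred Gaussian. By the binomial formula and Brownian scaling, $\E[\Pi\mid\zeta]=\delta^{q/2}g(\zeta)$, where $g$ is a polynomial of degree exactly $q$ with non-negative coefficients that depend only on $m$. The density of $Q^y$ depends on $V^1$ only through $\zeta$. Hence, by \eqref{eq:half},
\[
\E^y\Pi=\delta^{q/2}\,\E^yg(\zeta)\ge\delta^{q/2}\big(c\varrho^q-\E|g(\zeta)|\big).
\]
After enlarging $R_0$, the right-hand side is at least $c(t\delta R^2)^{q/2}$. Together with \eqref{eq:Pi}, this proves the theorem.
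\end{proof}

\begin{remark}\label{rem:fixed}
Growth of order $R^{m-1}$ also occurs with a fixed initial law. Let $m\ge3$ and $X=(\theta,B)$, where $\theta$ is uniform on $\{\pm\pi/2\}$ and $B=V$ is a real Brownian motion started at $0$. Take $\varphi=\sin\theta$ and $h=(\gamma_1(b),\gamma(b)\sin\theta,h_3)$. Here $\gamma$ is as above, $\gamma_1\in C_b^\infty$ equals $b$ near $0$, and $h_3\in C_b^\infty$ makes $|h|$ constant. Let
\[
y_s=\big(-\tfrac R2\sin(\pi s/\delta)\mathbf 1_{\{s\le\delta\}},0,0\big),\qquad v_s=\big(0,\min\{s/\delta,1\},0\big).
\]
Then every $N_j(y)$ vanishes and $\Xi(y)=\kappa+\frac R2\int_0^\delta\sin(\pi s/\delta)\,\dd V_s$. So under $Q^y$ the variable $V_s$, $s\le\delta$, is Gaussian with mean $\frac{R\delta}{2\pi}(1-\cos(\pi s/\delta))\ge0$. The inequality \eqref{eq:Pi} holds as before, and it gives $\Lip_R(F^{\tau,m}_\varphi)\ge c(\delta R)^{m-1}$. In the same model, the stopped scheme has a Lipschitz constant of at most $CtR$ for $R\ge1$.
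\end{remark}

\end{document}
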